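# From velocity to position constraints in second order subsmooth sweeping processes: a sharp Dini condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order sweeping process with outward normal at the position is the case $L=1$ of a mixed state-dependent sweeping process which is solvable for $L<1$. We study the limit $L\uparrow1$ for a bounded force and a fixed compact uniformly subsmooth set of $\mathbb R^d$, assuming that the linear span of the tangent cone varies with a concave modulus of continuity $\omega$. We prove that the limit trajectories solve the position problem for all such data if and only if $\int_0^1\omega(r)^2r^{-2}dr<\infty$. If the integral diverges, the position problem may have no solution on the prescribed interval. Moreover, on a Baire generic graph in the $C^{1,\omega}$-closure of smooth graphs, every 1-Lipschitz curve issued from the initial point is then a limit of unforced trajectories with one and the same initial velocity. Without force or impacts, conservation of energy has a different threshold, namely $\omega(r)=o(\sqrt r)$.

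*2020 Mathematics Subject Classification.* Primary 34A60; Secondary 49J52, 53C22, 70F35.

*Key words and phrases.* Second order sweeping process, subsmooth set, singular limit, Dini condition, geodesic.

## 1. Introduction

We are interested in the behavior, as $\varepsilon\downarrow0$, of the trajectories $u:I=[0,T]\to\mathbb R^d$ of

$$(\mathcal P_\varepsilon)\quad\begin{cases}-\ddot u(t)\in N\big(K;u(t)+\varepsilon\dot u(t)\big)-F\big(t,u(t),\dot u(t)\big)&\text{a.e. }t\in I,\\ u(t)+\varepsilon\dot u(t)\in K\quad\text{for all }t\in I,\\ u(0)+\varepsilon\dot u(0)=x_0,\quad\dot u(0)=v_0.\end{cases}$$

Here $K$ is a compact uniformly subsmooth set, $N$ is its normal cone, $F$ is a bounded force and $v_0$ is tangent to $K$ at $x_0\in K$.

Second order sweeping processes come in two kinds, which have been studied by different methods. In the first one, due to C. Castaing [6], the normal cone is evaluated at the velocity. Following [16], M. Aissous, F. Nacry and V. A. T. Nguyen [1] embed it in the mixed system

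$$-\dot\Phi\in N\big(C(t,\Phi)\times Q;\Phi\big)+G(t,\Phi)\times\{f(t,\Phi_1)\}.$$

They solve this system for subsmooth sets $C(t,x,y)$ which lie in a compact set and have a Lipschitz constant $L<1$ with respect to $x$.

In the second kind, that is, in $(\mathcal P_0)$, the normal cone is evaluated at the position. This problem is mentioned in [1] but is not covered there. It describes frictionless constrained motion, and is usually completed by J. J. Moreau's inelastic impact law [14]. Existence results are available for convex sets [20], for one inequality constraint of low smoothness [13, 12], for several smooth or analytic constraints [18, 3], and for moving prox-regular sets with uniformly pointed normal cones [4]. In all these works the velocity has bounded variation.

The two kinds are in fact joined by a one-parameter family. Take

$$C(t,x,y):=K+Lx-y,\qquad Q:=\mathbb R^d,\qquad f(t,x):=-x,\qquad G(t,x,y):=\{-F(t,y,x)\}.$$

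With $\Phi=(\dot u,u)$, the mixed system is $(\mathcal P_{1-L})$. Thus the position problem is exactly the excluded case $L=1$, and a question arises: *for which subsmooth sets can the position problem be reached by letting $L\uparrow1$?*

We answer it in terms of a modulus of continuity $\omega$ for the linear span of the tangent cone of $K$. For sets given by qualified $C^1$ constraints, this is a modulus for the gradients of the equality constraints only. The deciding condition is

$$\int_0^1\frac{\omega(r)^2}{r^2}\,dr<\infty.\tag{D}$$

- Under (D), every limit trajectory solves $(\mathcal P_0)$, in a sense which allows velocities of unbounded variation. Energy is dissipated only at impacts, and Moreau's law holds wherever the angle condition of L. Paoli [18] is met (Theorem 3.2). In particular, $(\mathcal P_0)$ is solvable without prox-regularity and without pointed normal cones.
- For every concave modulus violating (D), there is a $C^{1,\omega}$ surface of $\mathbb R^3$ on which $(\mathcal P_0)$ has no solution defined on $I$. For a generic graph in the $C^{1,\omega}$-closure of smooth graphs, with $F=0$ and a fixed unit initial velocity, *every* 1-Lipschitz curve of the graph issued from $x_0$ is a limit trajectory (Theorem 4.4).
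- If $F=0$ and no impact is possible, energy is always conserved in the limit if and only if $\omega(r)=o(\sqrt r)$. Otherwise, an explicit friction can appear (Theorem 5.1).

For $\omega(r)=r^\alpha$, both thresholds read $\alpha>1/2$. We consider neither moving sets nor infinite dimension, so the results of [4] on moving sets are not contained in ours.

Other approximations of position constraints rely on over-damped penalization [19] or on Hessian-driven damping [2]. For polyhedra, the constraint $u+\varepsilon\dot u\in K$ is one of the velocity constraints used in optimization by M. Muehlebach and M. I. Jordan [15]. When $K$ is a submanifold and $F=0$, problem $(\mathcal P_0)$ is the Cauchy problem for geodesics, for which we refer to [22, 10] in the $C^{1,1}$ and smoother cases. The role of the exponent $1/2$ for parallel transport goes back to Yu. F. Borisov [5]. C. De Lellis and D. Inauen [7] showed that it is critical for the connection induced by an isometric embedding, and pointed out the analogy with Onsager's conjecture. Condition (D) is the one given by L. C. Young [23] for Stieltjes integration. Our counterexamples use small fast oscillations enclosing a nonvanishing area, a device known from [9, 11]. To our knowledge, neither the limit $L\uparrow1$ on subsmooth sets nor the above dichotomies have been studied before.

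Section 2 fixes the setting and solves $(\mathcal P_\varepsilon)$ for $\varepsilon>0$. Convergence is proved in Section 3 and its sharpness in Section 4. Section 5 deals with the energy.

## 2. Notation and preliminaries

We write $|\cdot|$ for Euclidean and operator norms, and smooth means $C^\infty$. The force $F:I\times\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is bounded, measurable in $t$ and continuous in the other variables. The letter $M$ denotes constants which may change from line to line and never depend on $\varepsilon$.

A *modulus* is a continuous concave nondecreasing function $\omega:[0,\infty[\to[0,\infty[$ vanishing exactly at $0$. Then $\omega(r)/r$ is nonincreasing, so that $\omega(\lambda r)\le(1+\lambda)\omega(r)$, and $r\le M\omega(r)$ for bounded $r$. We set

$$[g]_\omega:=\sup_{x\ne y}\frac{|g(x)-g(y)|}{\omega(|x-y|)},\qquad\Omega(\ell):=\int_0^\ell\frac{\omega(r)^2}{r^2}\,dr.$$

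The monotonicity of $\omega(r)/r$ and that of $\omega$ give, respectively,

$$\omega(\ell)^2\le\ell\,\Omega(\ell)\quad\text{and}\quad\sum_{k\ge1}2^k\omega(2^{-k}\ell)^2\le2\ell\,\Omega(\ell).\tag{2.1}$$

### 2.1. Subsmooth sets and the span of the tangent cone

Let $K\subset\mathbb R^d$ be nonempty and compact. Its Clarke normal and tangent cones $N(x)=N(K;x)$ and $\mathcal T(x)$ are mutually polar. The set $K$ is *uniformly subsmooth* if there is a nondecreasing function $\vartheta:[0,\infty[\to[0,1]$ with $\vartheta(0^+)=0$ such that

$$\langle n,y-x\rangle\le\vartheta(|y-x|)\,|y-x|\,|n|\quad\text{for all }x,y\in K,\ n\in N(x).\tag{2.2}$$

In that case Clarke and Fréchet normals coincide, $N(\cdot)$ has closed graph, and the right derivative of a curve of $K$ is a tangent vector.

Let $P(x)$ be the orthogonal projector onto the linear span of $\mathcal T(x)$, and let $P^\perp:=\mathrm{Id}-P$.

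**Definition 2.1.** We denote by $\mathcal K_\omega$ the class of nonempty compact uniformly subsmooth sets, in any dimension $d$, for which $[P]_\omega<\infty$.

A compact uniformly subsmooth set which is convex, or whose tangent cones have nonempty interior, belongs to every $\mathcal K_\omega$, since $P$ is constant. Another example is a compact set

$$K=\{x:\ f(x)=0,\ g_1(x)\le0,\dots,g_p(x)\le0\},\tag{2.3}$$

where $f,g_i$ are $C^1$, $[Df]_\omega<\infty$, and the Mangasarian–Fromovitz condition holds on $K$. Indeed, the multipliers representing unit normals are bounded, which gives (2.2), and $P(x)$ is the projector onto $\ker Df(x)$.

For $K\in\mathcal K_\omega$, put

$$N_0(x):=P(x)N(x)=N(x)\cap\operatorname{range}P(x).$$

This closed convex cone is pointed, because $N(x)\cap-N(x)=\ker P(x)$, and $N_0(\cdot)$ has closed graph. Call $\xi$ *positive at* $x$ if $\langle\xi,n\rangle>0$ for all nonzero $n\in N_0(x)$. By pointedness, such vectors form a nonempty open set, which is dense in the dual cone of $N_0(x)$. By the closed graph property, for each of them there are $c_0,\delta>0$ such that

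$$\langle\xi,n\rangle\ge c_0|n|\quad\text{for all }y\in K\text{ with }|y-x|\le\delta\text{ and all }n\in N_0(y).\tag{2.4}$$

By compactness, there are $c_0,\delta$ independent of $x$ for which (2.4) holds with some unit vector $\xi=\xi_x$.

### 2.2. The problems $(\mathcal P_\varepsilon)$ and $(\mathcal P_0)$

For $\varepsilon>0$, solutions are understood to have an absolutely continuous velocity.

**Proposition 2.2.** *Let $K\in\mathcal K_\omega$, $x_0\in K$, $v_0\in\mathcal T(x_0)$ and $\varepsilon\in\,]0,1]$. Then $(\mathcal P_\varepsilon)$ has a solution. For any solution $u$, set $v:=\dot u$, $w:=u+\varepsilon v$, $R:=F-\dot v$ and $P_t:=P(w(t))$. There is $V>0$ independent of $\varepsilon$ such that $|v|,|\dot w|\le V$, and almost everywhere*

$$\frac12\frac d{dt}|v|^2=\langle F,v\rangle+\varepsilon\langle R,F\rangle-\varepsilon|R|^2\le M,\tag{2.5}$$

$$\varepsilon P_t^\perp\dot v=-P_t^\perp v,\qquad|P_t^\perp v|\le M\omega(\varepsilon).\tag{2.6}$$

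*If $F=0$, then $|\dot w|\le|v|\le|v_0|$.*

*Proof.* By [1, Theorem 5.3], the inclusion $-\ddot u\in N(C(u);\dot u)-F$ is solvable for all initial data with $\dot u(0)\in C(u(0))$, provided that the sets $C(y)\subset\mathbb R^d$ are equi-uniformly subsmooth, lie in a fixed ball, and are Lipschitz in $y$ for the Hausdorff distance. Apply this to $C(y):=\varepsilon^{-1}(K-\operatorname{proj}_By)$, where $B$ is a closed ball containing $K$ and $x_0-\varepsilon v_0$. Since $\operatorname{proj}_Bu+\varepsilon\dot u\in B$, we have $\frac d{dt}d_B(u)^2=2\langle u-\operatorname{proj}_Bu,\dot u\rangle\le0$. Hence $u$ stays in $B$ and solves $(\mathcal P_\varepsilon)$.

For any solution, $\pm\dot w\in\mathcal T(w)$ and $R\in N(w)$ a.e., so that

$$v+\varepsilon F=\dot w+\varepsilon R,\qquad\langle R,\dot w\rangle=0,\qquad P_t^\perp\dot w=0.$$

This yields the equalities in (2.5) and (2.6), as well as $|\dot w|\le|v+\varepsilon F|$. The bounds on $v$ and $\dot w$ and the inequality in (2.5) follow from $\langle R,F\rangle-|R|^2\le|F|^2/4$.

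Extend $w$ by $x_0$ to negative times. Solving $\varepsilon\dot v+v=\dot w$ and integrating by parts, we get

$$v(t)-e^{-t/\varepsilon}v_0=\int_0^\infty e^{-\sigma}\dot w(t-\varepsilon\sigma)\,d\sigma=\int_0^\infty e^{-\sigma}\,\frac{w(t)-w(t-\varepsilon\sigma)}\varepsilon\,d\sigma.\tag{2.7}$$

Now $P_0v_0=v_0$, $P_s\dot w(s)=\dot w(s)$ and $|P_t^\perp P_s|\le M\big(1+\frac{t-s}\varepsilon\big)\omega(\varepsilon)$ for $s\le t$. The first equality in (2.7) then gives the estimate in (2.6). □

A particle following a curve whose tangent has unbounded variation cannot have a measure as its acceleration. For this reason, $(\mathcal P_0)$ is written for the tangential part of the acceleration.

**Definition 2.3.** A Lipschitz mapping $u:I\to K$ is a *solution of $(\mathcal P_0)$* if:

(a) $u(t)=x_0+\int_0^tv$, where $v:[0,T[\to\mathbb R^d$ is right continuous, has left limits $v^-$, and satisfies $v(0)=v_0$;

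(b) there are a finite positive measure $\mu$ on $I$ and a bounded Borel mapping $n$, with $n(t)\in N_0(u(t))$ for $\mu$-a.e. $t$, such that for all $t<T$

$$\int_0^tP(u)\,dv=\int_0^tP(u)F(s,u,v)\,ds-\int_{]0,t]}n\,d\mu.\tag{2.8}$$

The left-hand side is the limit of the sums $\sum_iP(u(t_i))(v(t_{i+1})-v(t_i))$ as the mesh of the partition of $[0,t]$ tends to $0$.

Since $N=N_0+\ker P$, for $v$ of bounded variation (b) is the usual requirement that the measure $F\,dt-dv$ have its density in $N(K;u)$. Note also that (a) implies $v(t)\in\mathcal T(u(t))$ and $-v^-(t)\in\mathcal T(u(t))$.

**Lemma 2.4.** *If $F=0$, a solution of $(\mathcal P_0)$ is a geodesic as long as it remains in a region where $K$ is a smooth submanifold without boundary.*

*Proof.* In such a region $N_0=\{0\}$. With obvious notation, $P_i^\perp(v_{i+1}-v_i)=(P_{i+1}-P_i)v_{i+1}$. Summing and using (2.8) gives $v(t)=v_0+\int_0^t\big(\frac d{ds}P(u)\big)v\,ds$. So $v$ is Lipschitz, and (2.8) becomes $P(u)\dot v=0$. □

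## 3. Convergence under the Dini condition

The basic estimate comes from a variant of Young's dyadic argument [23]. Its constant does not depend on the size of $\dot y$.

**Lemma 3.1.** *Assume (D). On an interval $J\subset I$, let $(P_t)$ be orthogonal projectors and let $y$ be absolutely continuous with $P_t\dot y(t)=0$ a.e. Suppose that for all $s<t$ in $J$,*

$$|P_t-P_s|\le A\,\omega(t-s)\quad\text{and}\quad|P_s^\perp(y(t)-y(s))|\le B\,\omega(t-s).$$

*Then, for all $s<t$ in $J$,*

$$|P_s(y(t)-y(s))|\le AB\,e^{A\sqrt{2T\Omega(T)}}\,(t-s)\,\Omega(t-s).$$

*Proof.* Put $D(s,t):=P_s(y(t)-y(s))$. For $s<\tau<t$,

$$D(s,t)=D(s,\tau)+D(\tau,t)+(P_s-P_\tau)(y(t)-y(\tau)),$$

and $|y(t)-y(\tau)|\le|D(\tau,t)|+B\omega(t-\tau)$. Let $S_k$ be the sum of $|D|$ over the $2^k$ equal subintervals of $[s,t]$, and let $\omega_k:=\omega(2^{-k}(t-s))$. Then

$$S_{k-1}\le(1+A\omega_k)S_k+2^{k-1}AB\,\omega_k^2.$$

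Since $P_\tau\dot y(\tau)=0$, we also have $S_k\le A\omega_k\int_s^t|\dot y|\to0$. Therefore

$$S_0\le AB\exp\Big(A\sum_{k\ge1}\omega_k\Big)\sum_{k\ge1}2^{k-1}\omega_k^2.$$

The last sum is at most $(t-s)\Omega(t-s)$ by (2.1). The Cauchy–Schwarz inequality and (2.1) give $\sum_{k\ge1}\omega_k\le\sqrt{2T\Omega(T)}$. □

We say that the *angle condition* holds at $x\in K$ if there are continuous nonvanishing vector fields $\nu_1,\dots,\nu_p$ on a neighborhood of $x$ in $K$ such that:

- the convex cone $N_0(x)$ is generated by all the $\nu_i(x)$;
- for $x'$ near $x$, the cone $N_0(x')$ is generated by some of the $\nu_i(x')$;
- $\langle\nu_i(x),\nu_j(x)\rangle\le0$ for $i\ne j$.

For the set (2.3), the first two properties hold with $\nu_i=P\nabla g_i$, where $i$ runs over the constraints active at $x$. The third one is then the condition of [18], and it is void if only one constraint is active.

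**Theorem 3.2.** *Assume (D). Let $K\in\mathcal K_\omega$, $x_0\in K$ and $v_0\in\mathcal T(x_0)$. Let $u_\varepsilon$ solve $(\mathcal P_\varepsilon)$ for $\varepsilon$ in a sequence tending to $0$. Then, along a subsequence:*

(a) *$u_\varepsilon$ converges uniformly to a solution $u$ of $(\mathcal P_0)$, and $\dot u_\varepsilon(t)$ converges to its velocity $v(t)$ for all but countably many $t$;*

(b) *for $0<t<T$ one has $v^-(t)-v(t)\in N(u(t))$, $|v(t)|\le|v^-(t)|$ and*

$$|v(t)|^2+\sum_{0<s\le t}\big(|v^-(s)|^2-|v(s)|^2\big)=|v_0|^2+2\int_0^t\langle F(s,u,v),v\rangle\,ds;$$

(c) *if $0<t<T$ and the angle condition holds at $u(t)$, then $v(t)=\operatorname{proj}_{\mathcal T(u(t))}v^-(t)$.*

*Proof.* We use the notation of Proposition 2.2, with an index $\varepsilon$. Set $n_\varepsilon:=P_tR_\varepsilon\in N_0(w_\varepsilon)$ and split the velocity as $v_\varepsilon=y_\varepsilon+z_\varepsilon$, where

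$$z_\varepsilon(t):=\int_0^tP_s\dot v_\varepsilon\,ds=\int_0^t(P_sF-n_\varepsilon)\,ds.$$

For an interval $J\subset I$, let $m_\varepsilon(J):=\int_J|\dot z_\varepsilon|$. The symbol $\Delta$ denotes the increment over an interval $[s,t]$ of length $\ell$.

**Step 1. Estimates on $y_\varepsilon$.** Let $[s,t]\subset J$. By (2.6), $P_t\dot y_\varepsilon=0$ and $|\dot y_\varepsilon|\le M\omega(\varepsilon)/\varepsilon$. If $\ell\le\varepsilon$, it follows that $|\Delta y_\varepsilon|\le M\omega(\ell)$. If $\ell>\varepsilon$, then

$$|P_s^\perp\Delta v_\varepsilon|\le V|P_t-P_s|+M\omega(\varepsilon)\le M\omega(\ell)\quad\text{and}\quad|P_s^\perp\Delta z_\varepsilon|\le M\omega(\ell)\,m_\varepsilon(J).$$

Hence Lemma 3.1 applies on $J$ with $B=M(1+m_\varepsilon(J))$. Since $\ell\,\Omega(\ell)\le M\omega(\ell)$, we obtain

$$|P_s\Delta y_\varepsilon|\le M(1+m_\varepsilon(J))\,\ell\,\Omega(\ell),\qquad|\Delta y_\varepsilon|\le M(1+m_\varepsilon(J))\,\omega(\ell).\tag{3.1}$$

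**Step 2. Bound on $m_\varepsilon(I)$.** Take $J=[s,t]$ with $\ell\le\delta/V$. By (2.4) and (3.1),

$$c_0\int_J|n_\varepsilon|\le\Big|\int_Jn_\varepsilon\Big|\le M+|\Delta v_\varepsilon|+|\Delta y_\varepsilon|\le M+M\omega(\ell)\,m_\varepsilon(J).$$

Since $m_\varepsilon(J)\le M+\int_J|n_\varepsilon|$, we get $m_\varepsilon(J)\le M$ for all $\ell$ below a threshold independent of $\varepsilon$. Thus $m_\varepsilon(I)\le M$, and the factors $1+m_\varepsilon(J)$ can be dropped from (3.1). In particular,

$$\int_I|n_\varepsilon|\le M\quad\text{and}\quad\Big|\Delta v_\varepsilon+\int_s^tn_\varepsilon\Big|\le M\omega(\ell).\tag{3.2}$$

**Step 3. Passage to the limit.** Along a subsequence, $w_\varepsilon$, $y_\varepsilon$ and $\int_0^\cdot P_sF\,ds$ converge uniformly to mappings $u$, $y$ and $Z$. Then $u_\varepsilon\to u$ as well, and $u(I)\subset K$. We may also assume that $|n_\varepsilon|dt\rightharpoonup\mu$ and $n_\varepsilon dt\rightharpoonup n\mu$ as measures on $I$, with $|n|\le1$. Set

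$$z(t):=Z(t)-\int_{[0,t]}n\,d\mu,\qquad v:=y+z.$$

The mapping $v$ is right continuous with left limits, and $v_\varepsilon(t)\to v(t)$ whenever $\mu(\{t\})=0$. Dominated convergence gives $u=x_0+\int_0^\cdot v$ and $Z=\int_0^\cdot P(u)F(s,u,v)\,ds$.

Let $\xi\in\mathbb Q^d$. By (2.4), the set of $t$ such that $\xi$ is positive at $u(t)$ is open in $I$, and near each of its points $\langle\xi,n_\varepsilon\rangle\ge0$ for small $\varepsilon$. So $\langle\xi,n\rangle\ge0$ holds $\mu$-a.e. on this set. By the bipolar theorem, $n(t)\in N_0(u(t))$ for $\mu$-a.e. $t$.

From (3.1) we get

$$|P(u(s))\Delta y|\le M\ell\,\Omega(\ell),\qquad|\Delta y|\le M\omega(\ell).\tag{3.3}$$

As $\Omega(0^+)=0$, the sums defining $\int P(u)\,dy$ tend to $0$. The mapping $z$ has bounded variation and $P(u)\,dz=dz$. This proves (2.8). It also follows that $v^-(t)-v(t)=\mu(\{t\})n(t)\in N(u(t))$.

By (2.5), $|v(t)|\le|v^-(t)|$ and $|v(0)|\le|v_0|$. Now $v(0)=v_0-n_0$ with $n_0:=\mu(\{0\})n(0)\in N(x_0)$. Since $v_0\in\mathcal T(x_0)$, we have $|v(0)|^2\ge|v_0|^2+|n_0|^2$. Hence $v(0)=v_0$, and (a) holds.

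**Step 4. Energy balance.** For a partition $(t_i)$ of $[0,t]$ with steps $\ell_i$, put $\bar v_i:=v(t_i)+v(t_{i+1})$. Then

$$|v(t)|^2-|v_0|^2=\sum_i\langle\bar v_i,\Delta_iy\rangle+\sum_i\langle\bar v_i,\Delta_iz\rangle.$$

We have $|P^\perp(u(t_i))\bar v_i|\le M\omega(\ell_i)$. By (3.3) and (2.1), the first sum is at most $M\sum_i\ell_i\Omega(\ell_i)$ in absolute value, so it tends to $0$ with the mesh. By dominated convergence, the second sum tends to $\int_{]0,t]}\langle v^-+v,dz\rangle$. At a continuity point of $v$ we have $\pm v\in\mathcal T(u)$, so $\langle v,n\rangle=0$ at $\mu$-a.e. such point. Each jump contributes $|v|^2-|v^-|^2$. This gives (b).

**Step 5. Impact law.** The second formula in (2.7) and (2.2) show that every unit vector $\nu\in N(w_\varepsilon(s))$ satisfies

$$\langle\nu,v_\varepsilon(s)\rangle\ge-Ve^{-s/\varepsilon}-V\int_0^\infty\sigma e^{-\sigma}\vartheta(V\varepsilon\sigma)\,d\sigma.\tag{3.4}$$

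Assume the angle condition at $x:=u(t)$. Let $J:=[t-\ell,t+\ell]$, where $\ell$ is small and the endpoints are not atoms of $\mu$. We write $o(1)$ for quantities whose absolute value has an upper limit, as $\varepsilon\to0$, which tends to $0$ with $\ell$.

For a.e. $s\in J$, $n_\varepsilon(s)$ is a nonnegative combination of those $\nu_i(w_\varepsilon(s))$ which belong to $N_0(w_\varepsilon(s))$. Pairing with a vector positive at $x$ shows that the sum of the coefficients is at most $M|n_\varepsilon(s)|$.

Call an index $i$ *used* if $\nu_i(w_\varepsilon(s))\in N_0(w_\varepsilon(s))$ for some $s\in J$. By the closed graph property, there is then a last such time $s_i$. By (3.4), $\langle\nu_i(x),v_\varepsilon(s_i)\rangle\ge o(1)$. After $s_i$, only the fields $\nu_j$ with $j\ne i$ occur in $n_\varepsilon$, so the angle condition and (3.2) give

$$\int_{s_i}^{t+\ell}\langle\nu_i(x),n_\varepsilon\rangle\le o(1).$$

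By (3.2) again, $\langle\nu_i(x),v_\varepsilon(t+\ell)\rangle\ge o(1)$ for every used index. Only used indices occur in $n_\varepsilon$ on $J$, whence $\langle\int_Jn_\varepsilon,v_\varepsilon(t+\ell)\rangle\ge o(1)$. In the limit,

$$\langle v^-(t)-v(t),v(t)\rangle\ge0.$$

These two vectors belong to the polar cones $N(x)$ and $\mathcal T(x)$, so they are orthogonal. This is (c). □

## 4. Failure of the limit without the Dini condition

In this section, up to Corollary 4.5, $\omega$ is a modulus violating (D). Note that $\omega(r)/r\to\infty$ as $r\downarrow0$. For $h:\mathbb R^2\to\mathbb R$ we set

$$\|h\|_{1,\omega}:=\|h\|_\infty+\|\nabla h\|_\infty+[\nabla h]_\omega,$$

and $\pi:\mathbb R^3\to\mathbb R^2$ is the projection onto the first two coordinates. We shall show that a geodesic can be steered by arbitrarily small perturbations in this norm. We begin with small plane curves enclosing a prescribed area.

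**Lemma 4.1.** *Let $\kappa\in C_c^\infty(]t_1,t_2[)$. There are $a^j=(a_1^j,a_2^j)\in C_c^\infty(]t_1,t_2[;\mathbb R^2)$ such that $\|a^j\|_\infty+[a^j]_\omega\to0$ and $\int_{t_1}^ta_2^j\dot a_1^j\to\int_{t_1}^t\kappa$ uniformly in $t$.*

*Proof.* We use a sequence of scales of the type introduced by K. I. Oskolkov [17]. Let $r_0:=1$, write $\omega_k:=\omega(r_k)$, and let $r_{k+1}$ be the largest $r>0$ such that

$$\omega(r)\le\omega_k/2\quad\text{and}\quad\omega(r)/r\ge2\omega_k/r_k.$$

Then $r_{k+1}\le r_k/4$, and one of the two inequalities is an equality at $r_{k+1}$. Accordingly, $\int_{r_{k+1}}^{r_k}\omega(r)^2r^{-2}dr$ is at most $4\omega_{k+1}^2/r_{k+1}$ or at most $4\omega_k^2/r_k$. Hence $\sum_k\omega_k^2/r_k=\infty$. Summing two geometric series, we also get

$$\sum_k\omega_k\min(1,r/r_k)\le4\omega(r)\quad\text{for all }r>0.\tag{4.1}$$

Define $\eta_j\downarrow0$ by $\eta_j^2\sum_{k\le j}\omega_k^2/(2r_k)=1$, and let

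$$f_j(t):=\eta_j\sum_{k\le j}\omega_k\sin(t/r_k),\qquad\tilde f_j(t):=\eta_j\sum_{k\le j}\omega_k\cos(t/r_k).$$

By (4.1), the uniform norms and the seminorms $[\cdot]_\omega$ of these functions are $O(\eta_j)$. The function $\tilde f_j\dot f_j-1$ is a sum of terms $\eta_j^2\frac{\omega_k\omega_l}{2r_l}\cos(\lambda t)$ with $|\lambda|\ge1/(2r_l)$, at most two for each pair $(k,l)$. It therefore has a primitive which is uniformly $O(\eta_j^2)$.

Take $\chi\in C_c^\infty(]t_1,t_2[)$ equal to $1$ near $\operatorname{supp}\kappa$, and set $a^j:=(\chi f_j,\kappa\tilde f_j)$. Then $a_2^j\dot a_1^j=\kappa\tilde f_j\dot f_j$, and an integration by parts ends the proof. □

Let $\sigma:[0,T']\to\operatorname{gph}h$ be a smooth unit speed curve. A time $t$ is *simple* if $\sigma(s)\ne\sigma(t)$ for all $s\ne t$. Simple times form an open set. We call $\sigma$ *admissible* if its geodesic curvature $\kappa$ has compact support in the set of simple times of $]0,T'[$.

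We shall need the Whitney–Glaeser extension theorem ([8], [21, Chapter VI]). For $A\subset\mathbb R^2$ closed, a pair $(\zeta,g):A\to\mathbb R\times\mathbb R^2$ is a *jet of size $\eta$* if $|\zeta|,|g|,[g]_\omega\le\eta$ and

$$|\zeta(y)-\zeta(x)-\langle g(x),y-x\rangle|\le\eta\,|y-x|\,\omega(|y-x|)\quad\text{for all }x,y\in A.$$

The theorem states that such a jet is the restriction of $(k,\nabla k)$ for some $k$ with $\|k\|_{1,\omega}\le M\eta$, where $M$ is independent of $A$.

**Proposition 4.2.** *Let $h\in C_c^\infty(\mathbb R^2)$, let $\sigma$ be an admissible curve of $\operatorname{gph}h$, and let $W$ be an open set containing $\pi\sigma(\operatorname{supp}\kappa)$. There are $k_j\in C_c^\infty(W)$ with $\|k_j\|_{1,\omega}\to0$ and geodesics $\gamma_j$ of $\operatorname{gph}(h+k_j)$, with the same initial point and velocity as $\sigma$, such that $\gamma_j\to\sigma$ in $C^1([0,T'])$.*

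*Proof.* We first construct the curve together with its tangent planes, and then fit a surface to them.

**Step 1. A moving frame.** For $q=(\theta,b)\in\,]-\frac\pi2,\frac\pi2[\,\times\,]-1,1[$ and $\tilde b:=\sqrt{1-b^2}$, consider the orthonormal frame

$$e_1=(\cos\theta,0,-\sin\theta),\quad e_2=(-b\sin\theta,\tilde b,-b\cos\theta),\quad e_3=(\tilde b\sin\theta,b,\tilde b\cos\theta).$$

The plane $e_3^\perp$ is the graph of a linear form $\langle p(q),\cdot\rangle$, and $q\mapsto p(q)$ is a diffeomorphism onto $\mathbb R^2$. Put

$$\tau(q,\phi):=\cos\phi\,e_1+\sin\phi\,e_2,\qquad X:=\pi\tau.$$

Along any smooth path, $\langle\dot e_1,e_2\rangle=b\dot\theta$. So the component of $\dot\tau$ in $e_3^\perp$ is

$$(\dot\phi+b\dot\theta)(-\sin\phi\,e_1+\cos\phi\,e_2).\tag{4.2}$$

Define $q_h=(\theta_h,b_h):=p^{-1}\circ\nabla h$. By (4.2), with the corresponding sign convention for $\kappa$, the curve $\bar c:=\pi\sigma$ and the angle $\bar\phi$ of $\dot\sigma$ solve

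$$\dot c=X(q_h(c),\phi),\qquad\dot\phi=\kappa-b_h(c)\,\langle\nabla\theta_h(c),X(q_h(c),\phi)\rangle.\tag{4.3}$$

**Step 2. Construction of the curve.** Choose finitely many disjoint intervals $[t_1,t_3]\subset\,]0,T'[$, each with an intermediate point $t_2$, such that the intervals $]t_1,t_2[$ cover $\operatorname{supp}\kappa$. We can require their union $S$ to consist of simple times and to satisfy $\bar c(S)\subset W$.

For large $j$, we construct $(c,\phi)$ forward in time from the initial data of $\sigma$, together with corrections $\zeta(t)\in\mathbb R$ of the height and $g(t)\in\mathbb R^2$ of the slope. Outside $S$ we solve (4.3), with $\zeta=0$ and $g=0$.

On $[t_1,t_2]$, let $a=a^j$ be given by Lemma 4.1 for $-\kappa$. We solve the smooth differential system

$$q=(\theta,b):=q_h(c)+a(t),\qquad\dot c=X(q,\phi),\qquad\dot\phi=-b\dot\theta,$$

and we set $g:=p(q)-\nabla h(c)$ and $\zeta(t):=\int_{t_1}^t\langle g,\dot c\rangle$. We have $|\dot c|\le1$ and

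$$b\dot\theta=(b_h(c)+a_2)\langle\nabla\theta_h(c),\dot c\rangle+\frac d{dt}\big(b_h(c)a_1\big)-a_1\langle\nabla b_h(c),\dot c\rangle+a_2\dot a_1.$$

Hence $(c,\phi)$ satisfies the integral form of (4.3) up to errors tending uniformly to $0$. By Gronwall's lemma, convergence to $(\bar c,\bar\phi)$ propagates from $t_1$ to $[t_1,t_2]$. Moreover, $g=\Psi(c,a)a$ for a bounded Lipschitz matrix function $\Psi$, so $\|g\|_\infty+[g]_\omega\to0$. In particular $\zeta(t_2)\to0$.

On $[t_2,t_3]$ we remove the remaining height. Fix $\psi\in C_c^\infty(\mathbb R^2)$ equal to $1$ near $\bar c(t_2)$ and to $0$ near $\bar c(t_3)$. We follow the geodesic of $\operatorname{gph}(h+\zeta(t_2)\psi)$, setting $\zeta:=\zeta(t_2)\psi(c)$ and $g:=\zeta(t_2)\nabla\psi(c)$. This perturbation of $h$ tends to $0$ with all its derivatives, so convergence propagates to $t_3$.

All junctions are smooth. We have obtained smooth mappings $c_j,\zeta_j,g_j$ such that $(\zeta_j,g_j)$ vanishes outside $S$ and

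$$\dot\zeta_j=\langle g_j,\dot c_j\rangle,\qquad\|\zeta_j\|_\infty+\|g_j\|_\infty+[g_j]_\omega\to0.\tag{4.4}$$

The curves $\gamma_j:=(c_j,h(c_j)+\zeta_j)$ have unit speed and converge to $\sigma$ in $C^1$. By (4.2), $\ddot\gamma_j$ is orthogonal to the plane of slope $\nabla h(c_j)+g_j$. Thus $\gamma_j$ is a geodesic of $\operatorname{gph}(h+k)$ for every smooth $k$ such that

$$k(c_j)=\zeta_j\quad\text{and}\quad\nabla k(c_j)=g_j.\tag{4.5}$$

**Step 3. Construction of the surface.** Let $S'$ be a compact neighborhood of $S$ made of simple times. For large $j$,

$$|s-t|\le M|c_j(s)-c_j(t)|\quad\text{for all }s\in S',\ t\in[0,T'],\tag{4.6}$$

with $M$ independent of $j$. For close times this follows from the $C^1$ convergence to a regular curve, and for the others from simplicity. Further,

$$\zeta_j(t)-\zeta_j(s)-\langle g_j(s),c_j(t)-c_j(s)\rangle=\int_s^t\langle g_j-g_j(s),\dot c_j\rangle.$$

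The left-hand side vanishes if $s,t\notin S$. So (4.4) and (4.6) show that $(\zeta_j,g_j)$ defines on $\Gamma_j:=c_j([0,T'])$ a jet of size $\delta_j$, where $0<\delta_j\to0$.

Fix $j$. Some $k^0\in C_c^\infty(\mathbb R^2)$ satisfies (4.5). Indeed, by (4.6) we can use tubular coordinates $c_j(t)+\rho\,\mathbf n(t)$ along $c_j(S')$, with $\mathbf n$ the unit normal. We take $\zeta_j(t)+\rho\langle g_j(t),\mathbf n(t)\rangle$ there, take $0$ near the rest of $\Gamma_j$, and cut off.

On a thin enough closed neighborhood $A$ of $\Gamma_j$, the jet $(k^0,\nabla k^0)$ has size $2\delta_j$. For pairs of points closer than a suitable threshold, this holds because $k^0$ is smooth and $r/\omega(r)\to0$. For the other pairs it holds by uniform continuity.

Let $k^1$ be a Whitney–Glaeser extension of this jet, and let $k^2$ be a mollification of $k^1$. Take a smooth $\chi$ supported in $\operatorname{int}A$ and equal to $1$ near $\Gamma_j$. The function $k^3:=k^2+\chi(k^1-k^2)$ is smooth and satisfies (4.5). Its last term tends to $0$ in $C^2$ with the radius of the mollifier, so we can achieve $\|k^3\|_{1,\omega}\le M\delta_j$.

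Finally, let $k_j$ be the product of $k^3$ with a fixed function of $C_c^\infty(W)$ equal to $1$ near $\bar c(S)$. For large $j$ this preserves (4.5), because the jet vanishes outside $S$. □

**Lemma 4.3.** *Let $h\in C_c^\infty(\mathbb R^2)$, let $\gamma:I\to\operatorname{gph}h$ be 1-Lipschitz, and let $v_0$ be a unit tangent vector at $\gamma(0)$. Then $\gamma$ is the uniform limit on $I$ of admissible curves $\sigma$, defined on intervals containing $I$, with $\sigma(0)=\gamma(0)$ and $\dot\sigma(0)=v_0$.*

*Proof.* Extend $\gamma$ as a constant after $T$. It is also 1-Lipschitz for the intrinsic distance. Let $\ell$ be small compared with the injectivity radius. Consider the points

$$\gamma(0),\quad\exp_{\gamma(0)}(\ell v_0),\quad\gamma(0),\quad\gamma(\ell),\quad\gamma(2\ell),\ \dots$$

up to the parameter $T+1$. Join consecutive points by a broken geodesic of length exactly $\ell$, inserting one more vertex when needed. Run at unit speed, this polygon stays within $O(\ell)$ of $\gamma$.

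Keeping the first two vertices fixed, move the others slightly, one after the other, so that the vertices are distinct and each lies only on its adjacent sides. This is possible because at each stage only finitely many geodesic arcs must be avoided. Around the corners there are now arbitrarily small disjoint discs, each meeting the polygon in exactly two distinct radii. Round each corner by an embedded smooth arc inside its disc, and parametrize by arc length. The resulting curve is admissible. Both modifications change positions and lengths arbitrarily little. □

Let $X_\omega$ be the Banach space obtained as the closure, for $\|\cdot\|_{1,\omega}$, of

$$X^\infty:=\{h\in C_c^\infty(\mathbb R^2):\ h(0)=0,\ \nabla h(0)=0\}.$$

For $h\in X_\omega$, the set $K_h:=\{(x,h(x)):|x|\le T+1\}$ has the form (2.3), so it belongs to $\mathcal K_\omega$.

**Theorem 4.4.** *Let $\omega$ be a modulus violating (D). Take $K=K_h$, $F=0$, $x_0=0$ and $v_0=(1,0,0)$.*

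(a) *For some $h\in X_\omega$, problem $(\mathcal P_0)$ has no solution on $I$.*

(b) *For every $h$ in a dense $G_\delta$ subset of $X_\omega$, the following holds. Given any 1-Lipschitz curve $\gamma:I\to K_h$ with $\gamma(0)=0$, there is a sequence $\varepsilon_m\to0$ such that every choice of solutions of $(\mathcal P_{\varepsilon_m})$ converges uniformly to $\gamma$.*

By Proposition 2.2, no other curve can be a limit in (b).

*Proof.* (a) Let $\xi_m:=(1-2^{-m})T/4$ and $W_m:=\{x\in\mathbb R^2:\xi_m<x_1<\xi_{m+1}\}$ for $m\ge0$. We construct by induction $k_m\in C_c^\infty(W_m)$, with $\|k_m\|_{1,\omega}\le2^{-m}$, such that the geodesic of $\operatorname{gph}(k_0+\dots+k_m)$ issued from $(0,v_0)$ has two properties. It crosses $W_m$ with first velocity component at least $1/2$, and it leaves $W_m$ at an angle with the $x_1$-axis belonging to $(-1)^m\,]\frac14,\frac12[$.

The surface is flat near the entrance of $W_m$. Take a plane curve which starts with the incoming position and velocity, turns inside $W_m$ to the angle $(-1)^m/3$, and ends beyond $W_m$, its angle staying in $[-\frac12,\frac12]$. This curve is admissible, and Proposition 4.2 with $h=0$ provides $k_m$.

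The function $h:=\sum_mk_m$ belongs to $X_\omega$ and is smooth on $\{x_1<T/4\}$. The geodesic reaches $\{x_1=T/4\}$ at a time $t_*\le T/2$, and its velocity has no limit as $t\uparrow t_*$. By Lemma 2.4, a solution of $(\mathcal P_0)$ would coincide with it on $[0,t_*[$. This contradicts Definition 2.3(a).

(b) By Proposition 2.2, $w$ is 1-Lipschitz, so it never meets the boundary of $K_h$. Hence $(\mathcal P_\varepsilon)$ is equivalent to the system

$$\dot w=P(w)v,\qquad\varepsilon\dot v=-P^\perp(w)v,\qquad w(0)=0,\quad v(0)=v_0,\tag{4.7}$$

in which $P(w)$ is a continuous function of $\nabla h(\pi w)$.

Let $c$ range over a countable dense subset of $C(I;\mathbb R^2)$, and let $m\ge1$. We define two subsets of $X_\omega$:

- $h\in A(c,m)$ if some 1-Lipschitz curve $\gamma:I\to K_h$ with $\gamma(0)=0$ satisfies $\|\pi\gamma-c\|_\infty\le1/m$;
- $h\in O(c,m)$ if, for some $\varepsilon\in\,]0,1/m[$, every solution of (4.7) satisfies $\|\pi w-c\|_\infty<2/m$.

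By the Arzelà–Ascoli theorem, $A(c,m)$ is closed. The set $O(c,m)$ is open: if $\varepsilon$ is fixed and $h_i\to h$, any solutions of (4.7) for $h_i$ have a subsequence converging to a solution for $h$.

Let $h\in X^\infty\cap A(c,m)$. Apply Lemma 4.3, and then Proposition 4.2 with $W=\mathbb R^2\setminus\{0\}$. We obtain functions $\tilde h\in X^\infty$, arbitrarily close to $h$, whose geodesic $\tilde\gamma$ issued from $(0,v_0)$ satisfies $\|\pi\tilde\gamma-c\|_\infty<2/m$. For a fixed $\tilde h$, Theorem 3.2 applies with the modulus $r\mapsto r$. Together with Lemma 2.4, it shows that $w\to\tilde\gamma$ uniformly as $\varepsilon\to0$. Thus $\tilde h\in O(c,m)$.

Consequently, the closure of the open set $O(c,m)\cup(X_\omega\setminus A(c,m))$ contains $X^\infty$. By Baire's theorem, the intersection of all these open sets is a dense $G_\delta$. Let $h$ belong to it, and let $\gamma$ be as in the statement. Choose $c_m$ with $\|\pi\gamma-c_m\|_\infty\le1/m$. Then $h\in O(c_m,m)$, which provides $\varepsilon_m<1/m$ such that $\|\pi w-\pi\gamma\|_\infty<3/m$ for every solution. Since $w$ and $\gamma$ lie on $\operatorname{gph}h$ and $|u-w|\le\varepsilon_m$, the conclusion follows. □

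Theorems 3.2 and 4.4 together answer the question raised in the introduction.

**Corollary 4.5.** *For any modulus $\omega$, the following assertions are equivalent, where (ii) and (iii) are required for all $K\in\mathcal K_\omega$, $x_0\in K$, $v_0\in\mathcal T(x_0)$ and all forces $F$ as in Section 2:*

(i) *condition (D) holds;*

(ii) *problem $(\mathcal P_0)$ has a solution on $I$;*

(iii) *every uniform limit of solutions of $(\mathcal P_{\varepsilon_m})$, with $\varepsilon_m\downarrow0$, solves $(\mathcal P_0)$.*

## 5. The threshold for conservation of energy

By Theorem 3.2(b), under (D) no energy is dissipated in the limit between impacts. The exact condition for this, in the unforced case without impacts, is weaker than (D). We say that the data are *free* if $F=0$ and $\mathcal T(x)$ is a linear subspace for all $x\in K$ with $|x-x_0|\le T|v_0|$.

**Theorem 5.1.** *Let $\omega$ be a modulus.*

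(a) *For free data with $K\in\mathcal K_\omega$, every solution of $(\mathcal P_\varepsilon)$ with $0<\varepsilon\le1$ satisfies*

$$0\le|v_0|^2-|\dot u_\varepsilon(t)|^2\le M\,\omega(\varepsilon)^2/\varepsilon\quad\text{for all }t\in I.$$

*In particular, $|\dot u_\varepsilon|\to|v_0|$ uniformly if $\omega(r)=o(\sqrt r)$.*

(b) *If $\limsup_{r\downarrow0}\omega(r)/\sqrt r>0$, there are free data, with $K\in\mathcal K_\omega$ a plane arc and $|v_0|=1$, and a sequence $\varepsilon_k\to0$ such that $|\dot u_{\varepsilon_k}|$ converges uniformly to the solution of*

$$\dot{\bar\rho}=-\frac{\bar\rho^{\,3}}{2(1+\bar\rho^{\,2})},\qquad\bar\rho(0)=1.$$

*Proof.* (a) For free data, $\varepsilon R=P_t^\perp v$. It remains to combine (2.5) and (2.6).

(b) Choose $\varepsilon_1\le1/16$ and $\varepsilon_{k+1}\le\varepsilon_k^2$ with $\sqrt{\varepsilon_k}\le M\omega(\varepsilon_k)$, and set

$$\theta(s):=\sum_{k\ge1}\sqrt{\varepsilon_k}\,\sin(s/\varepsilon_k).$$

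Then $|\theta|\le1/2$. If $\varepsilon_{k+1}\le r<\varepsilon_k$, then

$$|\theta(s+r)-\theta(s)|\le M\big(\sqrt{\varepsilon_{k+1}}+r/\sqrt{\varepsilon_k}\big)\le M\min\big(\omega(r),\sqrt r\big).$$

Identify $\mathbb R^2$ with $\mathbb C$. Let $\gamma(s):=\int_0^se^{i\theta}$, $K:=\gamma([-2T,2T])$, $x_0:=0$ and $v_0:=1$. These data are free, and $K$ belongs both to $\mathcal K_\omega$ and to $\mathcal K_{\sqrt{\cdot}}$.

Fix $\varepsilon=\varepsilon_k$. Write $w=\gamma(s)$, $v=\rho e^{i\varphi}$ and $\psi:=\theta(s)-\varphi$, with $\psi(0)=0$. We work on the largest interval $[0,T_k]\subset I$ on which $\rho\ge\bar\rho(T)/2$. There, (2.6) gives $\psi=O(\sqrt\varepsilon)$. The equations $\dot w=Pv$ and $\varepsilon\dot v=-P^\perp v$ read

$$\dot s=\rho\cos\psi,\qquad\varepsilon\dot\varphi=\sin\psi\cos\psi,\qquad\varepsilon\dot\rho=-\rho\sin^2\psi.$$

Split $\theta=\theta_<+\sqrt\varepsilon\sin(s/\varepsilon)+\theta_>$ according to the indices below and above $k$. Then $\theta_<'=o(\varepsilon^{-1/2})$ and $\theta_>=o(\sqrt\varepsilon)$ uniformly. Take $s$ as the variable and set $Y:=(\psi-\theta_>)/\sqrt\varepsilon$. This function is bounded, and

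$$\varepsilon Y'=\cos(s/\varepsilon)-Y/\rho+o(1),\qquad\rho'=-Y^2+o(1).$$

Since $\rho'$ is bounded, the function

$$Y_*:=\frac{\rho\cos(s/\varepsilon)+\rho^2\sin(s/\varepsilon)}{1+\rho^2}$$

satisfies $\varepsilon Y_*'=\cos(s/\varepsilon)-Y_*/\rho+O(\varepsilon)$. As $\rho\le1$, it follows that $|Y-Y_*|\le e^{-s/\varepsilon}+o(1)$.

The function $Y_*^2$ equals $\rho^2/(2(1+\rho^2))$ plus a combination of $\cos(2s/\varepsilon)$ and $\sin(2s/\varepsilon)$ with uniformly Lipschitz coefficients. Integrating the latter by parts, and using $ds=(1+o(1))\rho\,dt$, we obtain

$$\rho(t)=1-\int_0^t\frac{\rho^3}{2(1+\rho^2)}\,dt'+o(1)\quad\text{uniformly on }[0,T_k].$$

By Gronwall's lemma, $\sup_{[0,T_k]}|\rho-\bar\rho|\to0$. Hence $T_k=T$ for large $k$, which ends the proof. □

**Remark 5.2.** A modulus equal to $\sqrt{r/\log(1/r)}$ near $0$ is $o(\sqrt r)$ and violates (D). On the corresponding surfaces of Theorem 4.4(b), the speed $|\dot u_\varepsilon|$ tends uniformly to $1$. Nevertheless, along a suitable sequence, the trajectories converge uniformly to the constant curve $x_0$.
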